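# Conditioning on MapReduce: The Price of the Aggregation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers for strongly over-determined $\ell_p$ regression begin by conditioning the matrix $A\in\mathbb R^{m\times n}$. On MapReduce, this is done by summarizing blocks of rows and combining the summaries, and the known guarantees lose a factor at each level of combining. We ask whether these losses must multiply, and whether a few more passes can remove them. For $p=\infty$, one sequential scan is known to give condition number $\mathcal O(\sqrt{n\log m})$ with $\mathrm{poly}(n,\log m)$ memory. We prove that on an aggregation tree, any constant number of passes with $\mathrm{poly}(n)$-bit messages leaves condition number $m^{\Omega(1)}$. For one pass we find the exact trade-off: condition number $n^\alpha$ requires, and is attained with, messages of $m^{1/\lfloor2\alpha\rfloor+o(1)}$ bits. With messages of $m^\gamma$ bits, $\Theta(1/\gamma)$ passes are necessary and sufficient to reach condition number $n^{1/2+o(1)}$. These statements hold when $\log n\ll\log m\le n^{o(1)}$, and the lower bounds allow arbitrary randomized messages.

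## 1 Introduction

The cost of sampling and iterative methods for $\ell_p$ regression depends on how well the problem is conditioned. (Meng & Mahoney, 2013) gave a single-pass conditioning algorithm for MapReduce that replaces each block of rows by an $n\times n$ matrix and then rounds the combined summary by an ellipsoid. Its guarantee is a product of two losses, one for each step. Its last step also needs memory that grows linearly with $m$. Applying the block reduction recursively removes this bottleneck, but adds a factor to the product at every level. In this paper, we determine when that product is unavoidable.

### 1.1 MapReduce and Aggregation Trees

A pass over distributed data differs from a sequential scan. In a scan, each row is processed with a summary of all earlier rows in hand. In a parallel pass, mappers work independently, combiners merge their outputs along a tree, and the result is broadcast for use in the next pass. A combiner must therefore discard information before it learns which directions matter elsewhere.

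For $p\in[1,2]$, which includes the range treated by Meng and Mahoney, later work shows that this costs little. Lewis-weight sampling (Cohen & Peng, 2015) makes the loss per level $1+1/\log m$ with messages of size $\mathrm{poly}(n,\log m)$. For $p>2$, however, that approach needs about $n^{p/2}$ rows. Our question thus concerns large $p$. We work with $p=\infty$, where conditioning is ellipsoidal rounding of a symmetric polytope, and deduce bounds for finite $p$ at the end.

### 1.2 Our Main Results

Our main result, Theorem 2, is a lower bound relating message size, number of passes, and condition number. Theorem 1 is a companion upper bound. When $\log n\ll\log m\le n^{o(1)}$, they have the following consequences.

- **Single-pass conditioning.** The optimal message size for condition number $n^\alpha$ is $m^{1/\lfloor2\alpha\rfloor+o(1)}$. Each additional level of compression costs a full factor of about $\sqrt n$.
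- **Multi-pass conditioning.** With $m^\gamma$-bit messages, the number of passes needed for condition number $n^{1/2+o(1)}$ lies between $\frac12(1+1/\gamma)$ and $1+1/\gamma$.
- **Small messages.** With $n^c$-bit messages and a constant number $T$ of passes, the condition number is at least $m^{1/(2cT^2)-o(1)}$. A polynomial dependence on $m$ persists in the $\ell_p$ norm for every $p>2cT^2$.

### 1.3 Prior Related Work

(Cormode et al., 2018) applied block reduction recursively and obtained, for fixed finite $p$, distortion $n^{\mathcal O(1/\gamma)}$ with space $m^\gamma\,\mathrm{poly}(n)$. (Woodruff & Yasuda, 2022) removed this compounding for a sequential scan. For polynomially bounded integer entries, they select in $\mathcal O(n^2\log^2m)$ bits a submatrix $A_S$ with
$$\|Ax\|_\infty\le\|A_Sx\|_2\le\mathcal O(\sqrt{n\log m})\,\|Ax\|_\infty\quad\text{for all }x.$$
The iteration of (Cohen et al., 2019) attains condition number $\mathcal O(\sqrt n)$ in $\mathcal O(\log(m/n))$ passes, each of which sums $n\times n$ matrices.

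Lower bounds for a single compression step follow from families of nearly orthogonal vectors (Li et al., 2021; Woodruff & Yasuda, 2022). Closest to our construction is the lower bound of (Indyk et al., 2020) for composable core-sets. There, the blocks share a subspace that no block can identify on its own. The one-level, one-pass case of our instance is essentially theirs. We show how to nest this idea so that losses multiply across levels, and how to hide the shared subspace itself so that they survive further passes. Passes are removed by round elimination (Miltersen et al., 1998), in the information-theoretic style of (Sen & Venkatesh, 2008).

More generally, single-pass tree aggregation is studied under the names mud algorithms (Feldman et al., 2010) and mergeable summaries (Agarwal et al., 2013). Feldman et al. separated it from streaming using specially designed problems, and (Price & Xun, 2024) gave a separation for principal component analysis at near-linear space.

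## 2 Background and Overview

Throughout, $A\in\mathbb Z^{m\times n}$ has full column rank and entries of absolute value at most $m^2$. Logarithms are natural. A conditioning algorithm returns a non-singular $E\in\mathbb R^{n\times n}$. Writing $\|x\|_E=\|E^{-1}x\|_2$, its quality is
$$\kappa_p(AE)=\frac{\sigma_p^{\max}}{\sigma_p^{\min}},\qquad \sigma_p^{\max}=\max_{x\ne0}\frac{\|Ax\|_p}{\|x\|_E},\quad \sigma_p^{\min}=\min_{x\ne0}\frac{\|Ax\|_p}{\|x\|_E}.$$

The rows of $A$ are stored at the leaves of a rooted binary tree. In a *pass*, each node computes an $s$-bit message and sends it to its parent, and the root's message is then broadcast to all nodes. A node's message may depend on:

- its position, and its row if it is a leaf;
- all messages received from its children so far;
- the earlier broadcasts and a shared random string.

After $T$ passes, $E$ is computed from the broadcasts and the random string. Local computation and memory are unrestricted.

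The upper bound uses John's theorem. For a finite set $S\subset\mathbb R^n$, let $f_S(x)=\max_{a\in S}|a^\top x|$, with $f_\emptyset=0$. Let $\mathcal E(S)$ be the smallest-volume origin-centered ellipsoid in the span of $S$ that contains $S$.

**Lemma 1** (John, 1948). *There is a subset $\mathrm{core}(S)\subseteq S$ of at most $n^2$ vectors such that $\mathcal E(\mathrm{core}(S))=\mathcal E(S)$ and*
$$f_S(x)\le\max_{a\in\mathcal E(S)}a^\top x\le\sqrt n\,f_{\mathrm{core}(S)}(x)\quad\text{for all }x.$$

For the lower bound, $d(\cdot,\cdot)$ denotes the total variation distance between the laws of two random variables. It does not increase when the same random map is applied to both. If two pairs have the same first marginal, their distance is the expected distance between the conditional laws of their second components. We also use the following standard fact.

**Lemma 2.** *Let $\xi_1,\dots,\xi_R$ be i.i.d., and let $M$ be a random variable with at most $2^b$ values. Let $J$ be uniform on $\{1,\dots,R\}$ and let $\xi$ be a copy of $\xi_1$, each independent of everything else. Then*
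$$d\big((J,\xi_J,M),(J,\xi,M)\big)\le\sqrt{b/R}.$$

*Proof.* By independence, $\sum_jI(\xi_j;M)\le H(M)\le b\log2$. By Pinsker's inequality, the distance is at most $R^{-1}\sum_j\sqrt{I(\xi_j;M)/2}$. Now apply the Cauchy–Schwarz inequality. $\square$

Finally, a *Gaussian matrix* has independent $N(0,1)$ entries. For an $n\times k$ Gaussian matrix with $k\le n$, the largest singular value exceeds $\sqrt n+\sqrt k+u$ with probability at most $e^{-u^2/2}$. The smallest is below $\sqrt n-\sqrt k-u$ with at most the same probability (Davidson & Szarek, 2001).

## 3 $\ell_\infty$ Conditioning on MapReduce

In this section, we first give the upper bound, and then construct and analyze the hard instances.

### 3.1 A Multi-pass Conditioning Algorithm

Algorithm 1 combines two known devices: merge-and-reduce (Bentley & Saxe, 1980) within a pass, and sampling from the rows not yet covered (Clarkson, 1995) between passes. A message consists of *packets*. Each packet is a set of at most $n^2$ rows and has a level in $\{0,\dots,h-1\}$.

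> **Algorithm 1** A $T$-pass conditioning algorithm.
>
> **Input:** $A$ and integers $h,T\ge1$. **Output:** a non-singular matrix $E$.
>
> 1. Let $\nu=n^2\log(m+1)+\log(10T)$ and $b=\lfloor(10T\nu m^{1/T})^{1/h}\rfloor+1$.
> 2. For $t=1,\dots,T$:
>    - *Mapper.* If the row lies in none of $\mathcal E_1,\dots,\mathcal E_{t-1}$, emit it as a level-0 packet with probability $\min\{1,\nu m^{t/T-1}\}$.
>    - *Combiner.* Pool the children's packets. For $i=0,\dots,h-2$, if there are at least $b$ packets of level $i$, replace $b$ of them by the core of their union, at level $i+1$. Abort if level $h-1$ has $b$ or more packets.
>    - *Broadcast.* Let $S_t$ be the union of the root's packets, and set $\mathcal E_t=n^{(h-1)/2}\mathcal E(S_t)$.
> 3. Return $E$ such that $\|x\|_E^2=\sum_t(\max_{a\in\mathcal E_t}a^\top x)^2$.

**Theorem 1.** *On every tree, Algorithm 1 uses messages of $m^{1/(hT)}\,\mathrm{poly}(n,h,T,\log m)$ bits and achieves $\kappa_\infty(AE)\le\sqrt T\,n^{h/2}$ with probability at least $4/5$. For $T=1$ it is deterministic.*

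*Proof.* Each message has fewer than $b$ packets of each level, so it has $\mathcal O(hbn^3\log m)$ bits. A level-$i$ packet accounts for $b^i$ emitted rows, so a pass aborts only if at least $b^h$ rows are emitted.

Suppose that pass $t$ does not abort, and let $Q_t$ be the set of emitted rows. Applying Lemma 1 once per level gives $f_{Q_t}\le n^{(h-1)/2}f_{S_t}$. Hence
$$Q_t\subset\mathcal E_t\qquad\text{and}\qquad\max_{a\in\mathcal E_t}a^\top x\le n^{h/2}\|Ax\|_\infty .$$

Assume that at most $m^{1-(t-1)/T}$ rows are uncovered before pass $t$. The expected number emitted is at most $\nu m^{1/T}$, so the pass aborts with probability at most $1/(10T)$. The ellipsoid $\mathcal E_t$ is determined by at most $n^2$ rows, so it is one of at most $(m+1)^{n^2}$ candidates. A candidate that misses more than $m^{1-t/T}$ uncovered rows contains $Q_t$ with probability at most $e^{-\nu}$. Thus the assumption carries over to the next pass, except with further probability $1/(10T)$.

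In pass $T$, every uncovered row is emitted. All rows then lie in $\bigcup_t\mathcal E_t$, and therefore $\|Ax\|_\infty\le\|x\|_E\le\sqrt T\,n^{h/2}\|Ax\|_\infty$. $\square$

### 3.2 Hard Instances

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $h,T\ge1$ and $s\ge n$ be integers, and let $m$ be a power of two with*
$$m\ge n\,(Ch^2T^5s)^{(h+1)T-1}\qquad\text{and}\qquad n^{1/T}\ge Ch\log m .$$
*Then there is a distribution of inputs on the complete binary tree for which every $T$-pass algorithm with $s$-bit messages has, with probability at least $3/4$,*
$$\kappa_\infty(AE)\ \ge\ \frac1T\left(\frac{n}{C\log m}\right)^{1/2}\left(\frac{n^{1/T}}{Ch\log m}\right)^{h/2}.$$

The instance has $T$ nested stages, each with a random matrix that we call its *key*. A stage hides the next stage among decoys that lie close to the span of the key. Nodes that know the key can reject the decoys by projecting it away. However, the key can be recognized only at the top of the stage, after the hidden data have been discarded. Each pass therefore opens only one stage.

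**Parameters.** Choose powers of two $R$ and $r$ with
$$400(h+1)^2T^5s\le R<800(h+1)^2T^5s,\qquad n/16<r\le n/8,$$
and set
$$\rho=\lfloor(n/16)^{1/T}/h\rfloor,\qquad k_t=(h\rho)^t,\qquad\delta=\sqrt{Ts/R}.$$
For large $C$, we have $\rho\ge n^{1/T}/(32h)\ge32\log m$, $\sum_{t=1}^Tk_t\le n/8$, and $T^2(h+1)\delta\le1/20$.

We use nodes with $R$ or $r$ children. Each stands for several levels of the binary tree, whose work it can simulate. Rows have real entries until Section 3.5. A *seed* is a uniform number in $[0,1]$, and all random draws are independent unless stated otherwise.

**Filters.** Fix a width $k$. Given $V\in\mathbb R^{n\times\ell\rho k}$, $X\in\mathbb R^{n\times k}$ and a seed $\omega$, we define two random $R$-ary trees of depth $\ell$: the *null filter* $\mathcal F^0_\ell(V,X,\omega)$ and the *planted filter* $\mathcal F^1_\ell(V,X,\omega)$. For $\ell=0$, both consist of one leaf labelled $(X,\omega)$. For $\ell\ge1$:

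1. Draw a uniformly random orthogonal matrix $O$ and write $VO=[V'\ Z]$, where $Z$ has $\rho k$ columns.
2. For $j=1,\dots,R$, draw a seed $\omega_j$ and a uniformly random $(\rho+1)k\times k$ matrix $F_j$ with orthonormal columns.
3. In the null filter, child $j$ is $\mathcal F^0_{\ell-1}(V',[Z\ X]F_j,\omega_j)$.
4. The planted filter is the same, except that a uniformly chosen child $J$ is $\mathcal F^1_{\ell-1}(V',X,\omega)$.

Following the planted children leads to a *special leaf*, which is labelled $(X,\omega)$. Let $\pi$ be its position. In a null filter, let $\pi$ be an independent uniformly random leaf.

**Stages.** For $V\in\mathbb R^{n\times k_t}$, we define a null instance $\mathcal N_t(V)$ and a planted instance $\mathcal P_t(V)$. For $t=0$, both consist of the single row $V^\top$.

For $t\ge1$, the top node has $r$ children if $t=1$, and $R$ children otherwise. For each child $j$, draw an $n\times k_{t-1}$ Gaussian matrix $X_j$ and a seed $\omega_j$.

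- In $\mathcal N_t(V)$, child $j$ is $\mathcal F^0_h(V,X_j,\omega_j)$. Each leaf, with label $(Y,\omega)$, is then replaced by a copy of $\mathcal N_{t-1}(Y)$ generated from the seed $\omega$.
- $\mathcal P_t(V)$ is the same, except that a uniformly chosen child $J$ uses the planted filter, and its special leaf is replaced by $\mathcal P_{t-1}(X_J)$. We call this the *special subtree*.

The hard instance is $\mathcal P_T(V_T)$ with $V_T$ Gaussian. Its nested special subtrees have keys $V_{T-1},\dots,V_1$, followed by a single row $y^\top$, where we also write $V_0=y$. In $\mathcal P_1(V_1)$, let $\Gamma=[X_1\cdots X_r]$ and let $J^*$ be the planted child, so that $y$ is column $J^*$ of $\Gamma$. The matrices $V_T,\dots,V_1,\Gamma$ are independent and Gaussian. The number of rows is $rR^{(h+1)T-1}\le m/8$.

### 3.3 What One Pass Reveals

In this subsection we fix a deterministic one-pass protocol with messages of at most $Ts$ bits. Within a filter, the message of a leaf may be any function of its position and label.

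**Lemma 3.** *Let $V$ and $X$ be independent Gaussian matrices, and let $M^i$ be the top message of $\mathcal F^i_\ell(V,X,\omega)$ for $i=0,1$. Then*
$$d\big((V,X,\omega,\pi,M^1),(V,X,\omega,\pi,M^0)\big)\le\ell\delta .$$

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Write $\pi=(J,\pi')$. Consider the hybrid in which child $J$ is $\mathcal F^0_{\ell-1}(V',X,\omega)$ and $\pi'$ is independent and uniform.

We first compare the planted filter with the hybrid. Fix $J$, and let $\mu$ be the message of child $J$. Since $V'$ and $X$ are independent Gaussian matrices, the two laws of $(V',X,\omega,\pi',\mu)$ are within $(\ell-1)\delta$ by induction. Given this tuple, the conditional law of $O$, $Z$ and the other children is the same in both experiments. This step therefore costs at most $(\ell-1)\delta$.

Next we compare the hybrid with the null filter. By rotation invariance, we may generate $[Z\ X]$ as $G\Omega$, where $G$ is Gaussian and $\Omega$ is an independent uniformly random orthogonal matrix. Let $F$ consist of the last $k$ columns of $\Omega$, so that $X=GF$.

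Condition on $(O,V',G)$. The pairs $\xi_j=(\Omega F_j,\omega_j)$ are i.i.d., are independent of $(\Omega,\omega)$, and have the same law as $\xi=(F,\omega)$. The null filter builds child $j$ from $\xi_j$. The hybrid does the same, with $\xi$ in place of $\xi_J$. By Lemma 2, the two joint laws of $J$, $\xi$ and the top message are within $\delta$.

Given these variables, in both experiments $\Omega$ is a uniformly random orthogonal completion of $F$, and $\pi'$ is independent and uniform. Since $(V,X)$ is a function of $(O,V',G,\Omega)$, this step costs at most $\delta$. $\square$

We now extend this from filters to stages. Let $V$ be Gaussian, and let $M$ and $M^0$ be the top messages of $\mathcal P_t(V)$ and $\mathcal N_t(V)$. For $t\ge2$, let $\pi$ be the position of the special subtree. Let $D$ consist of that subtree's key $X=X_J$ and all random choices made inside it. Note that $V$, $\pi$ and $D$ are independent.

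**Lemma 4.**

*(a) For $t=1$, with the same $\Gamma$ in both instances and $J^*$ independent of the null instance,*
$$d\big((V,\Gamma,J^*,M),(V,\Gamma,J^*,M^0)\big)\le h\delta .$$

*(b) For $t\ge2$, with $(V,M^0)$ independent of $(\pi,D)$,*
$$d\big((V,\pi,D,M),(V,\pi,D,M^0)\big)\le t(h+1)\delta .$$

*In particular, $d((V,M),(V,M^0))\le t(h+1)\delta$ for all $t\ge1$.*

*Proof.* For (a), fix $J^*$ and apply Lemma 3 to that child.

For (b), we use induction on $t$. Let $\mu$ be the message sent by the special subtree. The conditional law of $M$ given $(V,\pi,D)$ depends only on $(V,\pi,X,\mu)$. Let $\tau(V,\pi,X,\mu)\in[0,1]$ be its distance from the law of $M^0$ given $V$. The distance in (b) equals $\mathbb E\tau$.

Replace the special subtree by $\mathcal N_{t-1}(X)$, generated from the seed $\omega_J$. For each fixed $(V,\pi)$, the last assertion of the lemma for $t-1$ shows that this changes the law of $(X,\mu)$ by at most $(t-1)(h+1)\delta$. The function $\tau$ is unchanged, so $\mathbb E\tau$ changes by at most that amount.

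After the replacement,
$$\mathbb E\tau=d\big((V,\pi,X_J,\omega_J,M),(V,\pi,X_J,\omega_J,M^0)\big).$$
By Lemma 3, changing child $J$ to a null filter costs at most $h\delta$. Every child is now a null filter. Condition on $V$ and apply Lemma 2 with $\xi_j=(X_j,\omega_j)$. At a further cost of $\delta$, we may replace $(X_J,\omega_J)$ in the tuple by an independent copy, and this gives the second law. The total is at most $t(h+1)\delta$. $\square$

### 3.4 Eliminating Passes

It is convenient to give the algorithm extra information. A *board protocol* on $\mathcal P_t(V)$ makes $t$ passes, with fixed message lengths totalling at most $Ts$ bits per node. All nodes see a board, which initially holds the shared randomness. The top node's message is added after each pass, and the key $V$ is added after the first pass. Let $\mathcal B$ be the final board.

**Lemma 5.** *For every board protocol on $\mathcal P_t(V_t)$ with $V_t$ Gaussian, the law of $(\mathcal B,V_t,\dots,V_1,\Gamma,J^*)$ is within $t^2(h+1)\delta$ of a law under which $J^*$ is uniform and independent of the other components.*

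*Proof.* We may condition on the shared randomness. For $t=1$, the claim is Lemma 4(a).

Let $t\ge2$ and $V=V_t$. Use the notation of Lemma 4 for the first pass, and let $W$ be the part of the instance outside the special subtree. Given $(V,\pi,X)$, the variables $W$ and $D$ are independent, and $M$ depends on $D$ only through $\mu$. Hence the conditional law of $W$ given $(V,\pi,D,M)$ depends only on $(V,\pi,X,\mu,M)$. An execution can therefore be generated as follows:

1. Draw $(V,\pi,D,M)$.
2. Draw $W$ from this conditional law, using a fresh seed. Where the conditional law is undefined, use any fixed value.
3. Run passes $2,\dots,t$ with $V$ and $M$ on the board.

Alter step 1 by drawing $(V,\pi,D,M^0)$ instead, and use $M^0$ in place of $M$ thereafter. By Lemma 4(b), this changes the law of the execution by at most $t(h+1)\delta$.

The altered execution can be simulated by a board protocol on the special subtree $\mathcal P_{t-1}(X)$. Its shared randomness consists of $V$, $\pi$, $M^0$ and the seed of step 2, which are jointly independent of $D$. In its first pass, each node sends its messages for the original passes 1 and 2 together. This is possible because the board needed for pass 2 is already known.

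After that pass, the new board contains $X$ and both top messages of the special subtree, including $\mu$. Every node can then compute $W$, and from it the original top message of pass 2. Each later pass simulates one original pass in the same way. The simulation uses $t-1$ passes and the same total number of bits per node.

The original board is a function of the new board. By induction, the total error is at most $(t-1)^2(h+1)\delta+t(h+1)\delta\le t^2(h+1)\delta$. $\square$

### 3.5 From a Hidden Row to Poor Conditioning

Set $\lambda=\sqrt{32\log m/\rho}\le1$ and $\eta=\lambda^h$. The next lemma shows that, apart from the direction of $y$, the rows are small once the keys are projected away.

**Lemma 6.** *Let $K=[V_T\cdots V_1\ \Gamma]$, and let $U=[u_1\cdots u_r]$ consist of the last $r$ columns of $K(K^\top K)^{-1}$. With probability at least $9/10$, we have $\|U\|_2\le4/\sqrt n$, and every row $a$ of the instance satisfies*
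$$\|a\|_2\le9T\sqrt n,\qquad\Big(\sum_{j\ne J^*}(a^\top u_j)^2\Big)^{1/2}\le12T\eta .$$

*Proof.* Here $\|\cdot\|_2$ is the spectral norm for matrices. The construction has at most $2m$ nodes. We use three events.

(i) *The matrix $V_T$ and all Gaussian matrices $X_j$ have norm at most $3\sqrt n$.* This fails with probability at most $2me^{-n/2}$.

(ii) *The smallest singular value of $K$ is at least $\sqrt n/4$.* Since $K$ has at most $n/4$ columns, this fails with probability at most $e^{-n/32}$.

(iii) *The bottom $k\times k$ block $\bar F$ of every $F_j$ has norm at most $\lambda$.* For fixed unit vectors $v,w$, the number $v^\top\bar Fw$ is distributed as a coordinate of a random unit vector in $\mathbb R^{(\rho+1)k}$. Its absolute value exceeds $\lambda/2$ with probability at most $2e^{-\rho k\lambda^2/8}=2m^{-4k}$. The norm of $\bar F$ is at most twice the maximum of $|v^\top\bar Fw|$ over a $1/4$-net of size $9^k$. So each block fails with probability at most $2(81m^{-4})^k\le162m^{-4}$.

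For large $C$, all three events hold with probability at least $9/10$. Assume that they do. Event (ii) gives the bound on $U$.

By induction on $\ell$, every leaf matrix of a filter with inputs $(V,X)$ has the form
$$Y=VP+XQ,\qquad\text{where }\begin{pmatrix}P\\Q\end{pmatrix}\text{ has orthonormal columns.}$$
In a null filter of depth $h$, the matrix $Q$ is a product of $h$ blocks $\bar F$, so $\|Q\|_2\le\eta$.

It follows by induction on $t$ that every row of a copy of $\mathcal N_t(V)$ has the form
$$a=Vv+w,\qquad\|v\|_2\le1,\quad\|w\|_2\le3\sqrt n\,t\eta. \tag{1}$$
Indeed, if $a=Yv'+w'$ lies under child $j$, take $v=Pv'$ and $w=X_jQv'+w'$.

Now consider a row of $\mathcal P_t(V_t)$ outside its special subtree. If it lies under a null child, it satisfies (1) with $V=V_t$, by the same argument. If it lies under the planted child, it equals $(V_tP+V_{t-1}Q)v'+w'$, with $\|v'\|_2\le1$ and $\|w'\|_2\le3\sqrt n\,(t-1)\eta$.

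Thus every row of the instance, including $y$, has norm at most $9T\sqrt n$. It also lies within distance $3\sqrt n\,T\eta$ of the span of $V_T,\dots,V_1$ and $y$. Each $u_j$ with $j\ne J^*$ is orthogonal to this span, and the bound on $\|U\|_2$ completes the proof. $\square$

*Proof of Theorem 2.* Place the instance in a complete subtree. At each of its leaves, replace the row $a$ by the integer vector in $[-m^2,m^2]^n$ nearest to $ma$. Fill the remaining leaves with the rows of $I_n$ and with zero rows. This gives a valid input.

The rounding is local and the added rows are fixed. The broadcasts can therefore be computed from the messages at the top of the instance, so any $T$-pass algorithm yields a board protocol in which $E$ is a function of $\mathcal B$.

Let $q=\lfloor r/10\rfloor$, and rank the indices $j$ by decreasing $\|u_j\|_E$, breaking ties by index. The ranking is a function of $(\mathcal B,V_T,\dots,V_1,\Gamma)$. By Lemma 5, $J^*$ is among the first $q$ indices with probability at most $1/10+1/20$. Hence, with probability at least $3/4$, the conclusion of Lemma 6 holds and
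$$\sum_{j\ne J^*}\|u_j\|_E^2\ \ge\ q\,\|u_{J^*}\|_E^2. \tag{2}$$

Fix such an outcome. Divide $A$ by $m$, which does not change $\kappa_\infty(AE)$. Since $9T\sqrt n\le m$, rounding has moved each row by at most $\sqrt n/(2m)$. It has therefore changed each vector $U^\top a$ by at most $2/m$ in Euclidean norm. The added rows also satisfy $\|U^\top a\|_2\le2/m$. Moreover, $\eta\ge n^{-h/2}\ge1/m$, because $m\ge s^h\ge n^h$. Thus every row of $A$ satisfies
$$\sum_{j\ne J^*}(a^\top u_j)^2\le(14T\eta)^2. \tag{3}$$

Since $y^\top u_{J^*}=1$, we have $\|Au_{J^*}\|_\infty\ge1/2$, and so
$$\sigma_\infty^{\max}\ge\frac1{2\|u_{J^*}\|_E}. \tag{4}$$

To bound $\sigma_\infty^{\min}$, let $x=\sum_{j\ne J^*}g_ju_j$ with independent standard Gaussian coefficients $g_j$. The expected maximum of the squares of $m$ centered Gaussians of variance at most $v$ is at most $4v\log(2m)$. By (3),
$$(\sigma_\infty^{\min})^2\sum_{j\ne J^*}\|u_j\|_E^2=(\sigma_\infty^{\min})^2\,\mathbb E\|x\|_E^2\le\mathbb E\|Ax\|_\infty^2\le4(14T\eta)^2\log(2m).$$
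Combining this with (2) and (4) gives
$$\kappa_\infty(AE)\ \ge\ \frac{\sqrt q}{56\,T\eta\sqrt{\log(2m)}}.$$
Finally, $q\ge n/320$ and $\eta\le(1024\,h\log m/n^{1/T})^{h/2}$, which proves the theorem. $\square$

## 4 Trade-offs Between Messages, Passes, and Conditioning

We now derive the statements of Section 1.2. An algorithm *achieves* a bound if it meets it with probability at least $2/3$ on every input and every tree. Padding with zero rows removes the requirement that $m$ be a power of two.

**Corollary 1.** *Let $n\to\infty$ with $\log m/\log n\to\infty$ and $\log m=n^{o(1)}$. Fix $\alpha\ge1/2$, $\gamma\in(0,1)$, $c\ge1$ and $T\ge1$.*

*(a) The least message size that achieves $\kappa_\infty\le n^\alpha$ in one pass is $m^{1/\lfloor2\alpha\rfloor+o(1)}$.*

*(b) With $m^\gamma$-bit messages, the least number of passes that achieves $\kappa_\infty\le n^{1/2+o(1)}$ lies between $\frac12(1+1/\gamma)$ and $1+1/\gamma$.*

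*(c) With $n^c$-bit messages and $T$ passes, every achievable bound on $\kappa_p$ is at least $m^{1/(2cT^2)-1/p-o(1)}$, for each $p\in[1,\infty]$.*

*Proof.* In this regime, every fixed polynomial in $n$ and $\log m$ is $m^{o(1)}$.

For (a), take $T=1$ and $h=\lfloor2\alpha\rfloor$. Theorem 1 gives $n^{h/2}\le n^\alpha$ with $m^{1/h+o(1)}$ bits. With $m^{1/h-\epsilon}$ bits, for any fixed small $\epsilon>0$, Theorem 2 gives the lower bound $n^{(h+1)/2-o(1)}>n^\alpha$.

For (b), take $h=1$. Theorem 1 applies with $\lfloor1/\gamma\rfloor+1$ passes. If $T<\frac12(1+1/\gamma)$, then $\gamma(2T-1)<1$, and Theorem 2 gives the lower bound $n^{1/2+1/(2T)-o(1)}$.

For (c), take the largest $h$ allowed by Theorem 2. Since $h\le\log m=n^{o(1)}$, it equals $(1-o(1))\log m/(cT\log n)$. The theorem then gives
$$\kappa_\infty\ge n^{h(1/(2T)-o(1))}=m^{1/(2cT^2)-o(1)}.$$
Finally, $\kappa_p\ge m^{-1/p}\kappa_\infty$, because $\|z\|_\infty\le\|z\|_p\le m^{1/p}\|z\|_\infty$ on $\mathbb R^m$. $\square$

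See Table 1 for a comparison with earlier results.

| | access | passes | memory or message size | $\kappa_\infty$ |
|---|---|---|---|---|
| (Woodruff & Yasuda, 2022) | sequential | $1$ | $\mathcal O(n^2\log^2m)$ bits | $\mathcal O(\sqrt{n\log m})$ |
| (Cohen et al., 2019) | tree | $\mathcal O(\log m)$ | $n^2$ numbers | $\mathcal O(\sqrt n)$ |
| Theorem 1 | tree | $T$ | $m^{1/(hT)+o(1)}$ bits | $\le\sqrt T\,n^{h/2}$ |
| Theorem 2 | tree | $T$ | $m^{1/((h+1)T-1)-o(1)}$ bits | $\ge n^{1/2+h/(2T)-o(1)}$ |

*Table 1.* Bounds for $\ell_\infty$ conditioning, for fixed $h$ and $T$ in the regime of Corollary 1.

## 5 Conclusion

We have shown that, for $\ell_\infty$ conditioning, the losses incurred at successive levels of an aggregation tree must multiply. Recursive block reduction has the optimal message exponent among all single-pass methods. With $m^\gamma$-bit messages, it takes $\Theta(1/\gamma)$ parallel passes to match one sequential scan.

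Two questions remain open. First, our bounds do not meet for general $h$ and $T\ge2$, and for nearly optimal conditioning they leave a factor of two in the number of passes. Second, the multi-pass lower bound uses the fact that feedback comes only from the root's broadcast. It does not cover systems in which each combiner can send its own feedback to its subtree.

## References

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019.

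Cormode, G., Dickens, C., and Woodruff, D. P. Leveraging well-conditioned bases: Streaming and distributed summaries in Minkowski $p$-norms. In *ICML*, 2018.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

Indyk, P., Mahabadi, S., Oveis Gharan, S., and Rezaei, A. Composable core-sets for determinant maximization problems via spectral spanners. In *SODA*, 2020.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, 1948.

Li, Y., Wang, R., and Woodruff, D. P. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50(4), 2021.

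Meng, X. and Mahoney, M. W. Robust regression on MapReduce. In *ICML*, 2013.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

Price, E. and Xun, Z. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

Sen, P. and Venkatesh, S. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74(3), 2008.

Woodruff, D. P. and Yasuda, T. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
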